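# Doubly Logarithmic Communication Is Necessary and Sufficient for Sample-Optimal Stochastic Multi-Block Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $N$ nodes minimize a sum of private stochastic convex functions under $m$ linear coupling constraints. Yu's two-layer ADMM reaches accuracy $\epsilon$ with $O(1/\epsilon^2)$ computation rounds and $O(1/\epsilon)$ communication rounds. Dual cutting-plane methods use $O(m\log(1/\epsilon))$ communication rounds. Under Yu's assumptions, this paper reduces the number of communication rounds to $\log\log(1/\epsilon)/\log(1+4/m)$ plus a term bounded independently of $\epsilon$. The leading computation term remains optimal up to an absolute constant. A lower bound for arbitrary protocols shows that this round count is optimal for every fixed $m$, including its leading coefficient. We also determine the trade-off for every fixed number $T$ of communication rounds: with $n$ computation rounds, the minimax error is $n^{-\frac12(1-(m/(m+4))^T)}$ up to logarithmic factors.

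## 1 Introduction

This paper studies stochastic convex programs with $N\ge2$ linearly coupled blocks:
$$\min_{x_i\in\mathcal X_i,\ \forall i}\ f(x)=\sum_{i=1}^Nf_i(x_i)\quad\text{s.t.}\quad Ax=\sum_{i=1}^NA_ix_i=b. \tag{1}$$
Here $b\in\mathbb R^m$, $A_i\in\mathbb R^{m\times d_i}$, and $\mathcal X=\prod_i\mathcal X_i$. Node $i$ holds $A_i$ and $\mathcal X_i$, and can sample stochastic subgradients of $f_i$. In resource allocation, for example, $m$ is the number of shared resources and may be far smaller than the block dimensions $d_i$. Since synchronization is expensive, we ask how few communication rounds are compatible with the optimal $O(1/\epsilon^2)$ computation.

Yu [1, Theorem 1] showed that $O(1/\epsilon)$ rounds suffice. Communication sliding [2] has the same order, as do its later refinements [3] and its extension to mixed affine constraints [4]. Matching $\Omega(1/\epsilon)$ bounds are known for span-restricted methods in related models [5, 6], but their instances have a coupling dimension that grows with $1/\epsilon$.

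For fixed $m$, one can instead run a cutting-plane method on the multiplier [7] and recover a primal point from an accuracy certificate [8]. This takes $O(m\log(1/\epsilon))$ rounds. If every cut comes from a separate SGD run, computation grows by at least the same factor. Fomin and Gasnikov [9] recently avoided accurate inner solves for smooth, strongly convex problems with exact gradients, still using $O(m\log(1/\epsilon))$ dual queries. Returning several responses per price has also been proposed to speed up primal recovery [10]. We know of no earlier sample-optimal method for (1) with $o(\log(1/\epsilon))$ rounds.

**Contributions:** Let $\theta=m/(m+4)$.

- Theorem 1 attains optimal computation with $\log\log(1/\epsilon)/\log(1/\theta)+O(m^3\log^2(mN))$ rounds. The total number of uploaded vectors grows at most like $\epsilon^{-1/2}$.
- Theorems 2 and 3 identify the minimax error exponent $(1-\theta^T)/2$ for every $T$. They imply that the leading term of Theorem 1 is exact.
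- For strongly convex objectives on bounded sets, the $\tilde O(1/\sqrt\epsilon)$ rounds of [1] become $O((\log\log(1/\epsilon))^2)$, still with $\tilde O(1/\epsilon)$ computation.

Several ingredients are borrowed. The first stage combines Dudley's polytope construction [11, 12], the level sets of bundle methods [13], and a schedule in the style of batched bandits [14]. The second stage uses the push-back inequality of [1, 2]. Its principle that a step either cuts or improves a dual bound appears in [9], and log-concave soft cuts appear in [15]. The lower bound is a continuous form of pointer chasing [16].

**Notations:** Norms are Euclidean or spectral, $\mathbb B$ is a closed unit ball, $\Pi$ denotes projection, and $a_+=\max\{a,0\}$. Logarithms are natural. From Section 2 on, $C$ and $O(\cdot)$ involve only absolute constants unless stated otherwise.

## 2 Formulation and New Algorithm

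Write $f^*$ for the optimal value, and define
$$L(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle,\qquad q_i(\lambda)=\min_{x_i\in\mathcal X_i}\{f_i(x_i)+\langle\lambda,A_ix_i-b/N\rangle\},\qquad q=\sum_iq_i.$$
The following are the hypotheses of [1, Theorem 1], stated blockwise.

**Assumption 1.** *Problem (1) has a saddle point $(x^*,\lambda^*)$, so $q(\lambda^*)=f^*$. Each $\mathcal X_i$ is compact and convex with diameter at most $R_i$. At $x_i\in\mathcal X_i$, node $i$ can draw a fresh sample $G_i(x_i;\xi)$ with mean $f_i'(x_i)\in\partial f_i(x_i)$ and $\mathbb E\|G_i\|^2\le D_i^2$.*

Put $D^2=\sum_iD_i^2$ and $R^2=\sum_iR_i^2$. The algorithm is given $D$, $R$, $\|A\|$ and a positive $\Lambda\ge2\|\lambda^*\|$. Define
$$\operatorname{err}(x)=f(x)-f^*+\Lambda\|Ax-b\|,\qquad H=(D+\Lambda\|A\|)R.$$
Since $L(x,\lambda^*)\ge f^*$, we have $\max\{|f(x)-f^*|,\frac\Lambda2\|Ax-b\|\}\le\operatorname{err}(x)\le H$ on $\mathcal X$. Fix $x^0\in\mathcal X$ and normalize $f_i(x_i^0)=0$.

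In a *computation round*, each node draws one stochastic subgradient and performs $O(1)$ projections. In a *communication round*, each node sends a message to a server and receives a reply. At the end, node $i$ outputs its block. As in [9], auxiliary calculations on the collected data, such as centroids and John ellipsoids, are not charged.

The method uses three primitives.

- **DIFF$(x,x',K)$** averages $K$ independent copies of $\langle G(x'+s(x-x');\xi),x-x'\rangle$, with $s$ uniform on $[0,1]$. Each node computes its own summand. By integration along the segment, the result is unbiased for $f(x)-f(x')$. Its variance is at most $D^2\|x-x'\|^2/K$.
- **A $\delta$-probe at $\lambda$** is a local computation that returns $x_i\in\mathcal X_i$, a number $\bar f$ called its *tag*, and the *plane* $a(\cdot)=\bar f+\langle\cdot,A_ix_i-b/N\rangle$. It *succeeds* if $\bar f\ge f_i(x_i)$ and $a(\lambda)\le q_i(\lambda)+\delta$. The server stores the minimum $U_i$ of all planes from node $i$, and $U=\sum_iU_i$. If all probes succeed, then $U\ge q$.
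- **Recovery** applies to any minimum $\hat U$ of finitely many functions $\text{tag}(x)+\langle\cdot,Ax-b\rangle$ with $x\in\mathcal X$, such as $U$. The server chooses the convex combination of these points that minimizes the average tag plus $\Lambda$ times the residual norm. It sends each node its weights. If no tag underestimates $f$ by more than $\varepsilon$, the minimax theorem and Jensen's inequality give
$$\operatorname{err}(\text{recovered point})\le\max_{\Lambda\mathbb B}\hat U-f^*+\varepsilon. \tag{2}$$

---

**Algorithm 1** Two-Stage Method, with target $\epsilon$

1. Set $P=\Lambda\mathbb B$, $c=0$, $x^{[0]}=x^0$, $g_0=\log(H/\epsilon)$, and $g_\star=C_\star m\log(mN)$ for a large absolute constant $C_\star$. Write $\Omega_j=\epsilon e^{g_j}$.
2. For $j=1,2,\dots$, as long as $g_{j-1}>g_\star$, set
$$g_j=\max\Big\{\theta g_{j-1}+\tfrac{1-\theta}2\sqrt{g_\star g_{j-1}},\ \ g_{j-1}-\tfrac{g_0}{2m}\Big\}. \tag{3}$$
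Call ZOOM$(\Omega_{j-1},\Omega_j,e^{-2g_{j-1}})$ and recover $x^{[j]}$ from $U$. Let $J$ be the number of calls.
3. Set $(\bar x,\bar\lambda)=(x^{[J]},c)$ and $\gamma=2\Omega_J$. While $\gamma>\epsilon$, call POLISH$(\gamma,\Omega_J)$ and multiply $\gamma$ by $29/32$.
4. Let $\hat f=\text{DIFF}(\bar x,x^0,\lceil D^2R^2/\epsilon^2\rceil)$. Recover $x^{[J+1]}$ from $\min\{U,\hat f+\langle\cdot,A\bar x-b\rangle\}$. Set $\Omega_{J+1}=\epsilon$.
5. For $0\le j\le J+1$, let $\hat f_j=\text{DIFF}(x^{[j]},x^0,\lceil D^2R^2\epsilon^{-3/2}\Omega_j^{-1/2}\rceil)$. Output the $x^{[j]}$ that minimizes $\hat f_j+\Lambda\|Ax^{[j]}-b\|+\Omega_j$.

---

**Algorithm 2** STO-PROX$(\lambda,y,\nu,K)$, run blockwise without communication

Start from $\bar G_0=0$ and iterate
$$w_s=\Pi_{\mathcal X}\big[y-(A^{\mathsf T}\lambda+\bar G_{s-1})/\nu\big],\qquad \bar G_s=\tfrac{s-1}{s+1}\bar G_{s-1}+\tfrac2{s+1}G(w_s;\xi_s).$$
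Return the *average* $\hat w=\sum_{s=1}^K\alpha_sw_s$, where $\alpha_s=\frac{2s}{K(K+1)}$, and the *last point* $w_{K+1}$.

---

**Algorithm 3** ZOOM$(\Omega,\Omega',\beta)$, one communication round

Let $\sigma=\Omega'/(12N\Omega)$, $\varrho=10m$, $\eta=\sigma/(4\varrho)$, and $Q=\frac12(P+c)$. The nodes know, initially or from the previous reply, an ellipsoid with $o+B\mathbb B\subseteq Q\subseteq o+mB\mathbb B$.

In $\mathbb R^m\times\mathbb R$, let $Z=3m\mathbb B\times[0,8m]$ and $\omega_0=(0,4)$. Let $\mathcal N$ be a maximal $\sqrt{\varrho\sigma}$-separated subset of the sphere of radius $2\varrho$ around $\omega_0$. Put $k=\lceil3(m+1)\log(\varrho/\eta)\rceil$ and $p=1+k|\mathcal N|$. Every probe has accuracy $\eta\Omega$ and failure probability $\beta/(Np)$.

1. Node $i$ probes $o$ and obtains a plane $a_i^0$. For any plane $a$ of this node, write $\tilde a(v)=(a_i^0-a)(o+Bv)/\Omega$.
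2. For each $z\in\mathcal N$, the node sets $Y=Z$ and repeats the following $k$ times, stopping if $Y$ has zero volume.
   - Find the centroid $\omega=(v,\tau)$ of $Y$ and probe $o+Bv$, obtaining $a$.
   - If $\tilde a(v)>\tau$, intersect $Y$ with $\{(v',\tau'):\tilde a(v')\le\tau'\}$.
   - Otherwise, intersect $Y$ with $z+\|z-\omega\|\mathbb B$.
3. The nodes upload their planes. The server updates $U$, finds $\hat\lambda\in\arg\max_PU$, and replaces $(P,c)$ by
$$P'=\{\lambda\in P:U(\lambda)\ge U(\hat\lambda)-\Omega'/2\},\qquad c'=(1-2\sigma)\hat\lambda+2\sigma o.$$

---

**Algorithm 4** POLISH$(\gamma,\Omega)$, $M$ communication rounds

Set $y_0=\bar x$ and
$$\sigma=\frac\gamma{80\Omega},\quad M=\lceil20m\log(2/\sigma)\rceil,\quad\nu=\frac{\gamma M}{32R^2},\quad K=\Big\lceil\frac{D^2R^2}{M\epsilon^{3/2}\gamma^{1/2}}\Big\rceil.$$
For $t=1,\dots,M$:

1. Let $z_t$ be the mean of the density on $P$ proportional to $\exp(-\sum_{s<t}\ell_s)$.
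2. Let $x_t$ and $x_t'$ be the averages returned by STO-PROX$(z_t,y_{t-1},\nu,K)$ and STO-PROX$(\bar\lambda,y_{t-1},\nu,K)$. Put $r_t=Ax_t-b$ and $\ell_t(\lambda)=(1-\langle r_t,\lambda-z_t\rangle/\gamma)_+$.
3. With DIFF$(x_t,x_t',K)$ in place of $f(x_t)-f(x_t')$, the server tests whether
$$L(x_t,z_t)+\tfrac\nu4\|x_t-y_{t-1}\|^2\ge L(x_t',\bar\lambda)+\tfrac\nu4\|x_t'-y_{t-1}\|^2.$$
It sets $\lambda_t=z_t$ if so, and $\lambda_t=\bar\lambda$ otherwise. It replies with $\lambda_t$ and $z_{t+1}$.
4. Let $y_t$ be the last point of a fresh run of STO-PROX$(\lambda_t,y_{t-1},\nu,K)$.

Finally, choose $\pi\in[0,1]^M$ to maximize $\min_{\lambda\in P}\sum_t\pi_t(\gamma-\langle r_t,\lambda-z_t\rangle)$, and let $W=\frac1M\sum_t\pi_t$. Replace $(\bar x,\bar\lambda)$ by
$$x^+=\tfrac1M\textstyle\sum_t\pi_tx_t+(1-W)\bar x,\qquad\lambda^+=\tfrac1M\sum_t\lambda_t.$$

---

In ZOOM, each node describes its response to all prices that are still plausible. Coarse probes are cheap, so early rounds can afford many of them. This stage stops within a factor $(mN)^{O(m)}$ of the target. POLISH removes that factor without multiplying the leading computation term by it.

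### 2.1 Basic Facts of the Local Sub-Procedures

Algorithm 2 is weighted dual averaging [17]. We need a pathwise form of its guarantee, because the comparison point will depend on later samples.

**Lemma 1.** *Let $\phi(u)=L(u,\lambda)+\frac\nu2\|u-y\|^2$ and $\Delta_s=G(w_s;\xi_s)-f'(w_s)$. There is a random $e\ge0$ with $\mathbb Ee\le8D^2/(\nu K)$ such that, simultaneously for all $u\in\mathcal X$,*
$$\phi(\hat w)\le\phi(u)-\tfrac\nu2\|u-w_{K+1}\|^2+\sum_s\alpha_s\langle\Delta_s,u-w_s\rangle+e.$$
*In particular, $\mathbb E\phi(\hat w)\le\min_{\mathcal X}\phi+8D^2/(\nu K)$. The same holds for each block separately.*

**Lemma 2.** *A $\delta$-probe with failure probability at most $\beta\le1/2$ takes $O((1+D^2R^2/\delta^2)\log^2(1/\beta))$ computation rounds.*

*Proof.* See Supplement 5.1 for both lemmas. ∎

## 3 Performance Analysis

### 3.1 General objective functions

**Theorem 1.** *Under Assumption 1, let $\kappa=H/\epsilon\ge3$. The output of Algorithm 1 satisfies $\mathbb E\operatorname{err}\le C\epsilon$. The number of communication rounds is*
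$$T\le\frac{\log\log\kappa}{\log(1+4/m)}+O\big(m\min\{m\log(mN),\log\kappa\}^2\big).$$
*The number of computation rounds is $O(D^2R^2/\epsilon^2+\sqrt\kappa+T)$. Each node uploads $O(\sqrt\kappa+T)$ vectors of $\mathbb R^{m+1}$ in total.*

*Proof.* See Supplements 5.2–5.4. ∎

**Remark 1.** Running with $\epsilon/C$ gives expected error $\epsilon$ within the same bounds. The term $D^2R^2/\epsilon^2$ is necessary even without coupling [18]. Unlike the corresponding term in [1, Theorem 1], it involves neither $\|A\|$ nor $\lambda^*$. Overestimating $\Lambda$ is cheap, since it enters only through $\kappa$.

### 3.2 A prescribed number of communication rounds

**Theorem 2.** *Under Assumption 1, let $T\ge1$, $s\ge2$, $0<\beta\le1/2$, and $\Omega_j=Hs^{-(1-\theta^j)/2}$. Starting from $(P,c)=(\Lambda\mathbb B,0)$, call ZOOM$(\Omega_{j-1},\Omega_j,\beta/T)$ for $j=1,\dots,T$, and recover a point from $U$. This uses $T$ communication rounds and at most $(mN)^{Cm}Ts\log^3(Ts/\beta)$ computation rounds. With probability at least $1-\beta$,*
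$$\operatorname{err}\le Hs^{-(1-\theta^T)/2}.$$

*Proof.* See Supplement 5.2. ∎

Taking $\beta=1/s$ shows that $n\ge2$ computation rounds give expected error at most $C_{m,N,T}\,Hn^{-(1-\theta^T)/2}\log^{3/2}n$.

### 3.3 A matching lower bound

**Theorem 3.** *For all $m,T,n\ge1$, there is a finite family of two-block instances of (1) that satisfy Assumption 1, share the data $\mathcal X_i,A,b,D_i,R_i,\Lambda$, and have $H\le2DR$, with the following property. Every randomized protocol with $T$ communication rounds and at most $n$ oracle calls per node has, on some member of the family,*
$$\mathbb E\operatorname{err}\ge(CmT)^{-2T-4}\,H\,n^{-(1-\theta^T)/2}.$$
*Messages and local arithmetic are unrestricted, and oracle calls after the last round are allowed.*

*Proof.* See Supplement 5.5. ∎

The block dimensions of these instances grow with $n$. The upper bounds do not depend on block dimensions.

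**Corollary 1.** *Fix $m\ge1$, $N\ge2$ and a sufficiently large constant $C_0$. Let $T^*(\kappa)$ be the fewest communication rounds with which $\lceil C_0\kappa^2\rceil$ computation rounds guarantee $\mathbb E\operatorname{err}\le H/\kappa$ on all instances. As $\kappa\to\infty$,*
$$T^*(\kappa)=(1+o(1))\frac{\log\log\kappa}{\log(1+4/m)}.$$

*Proof.* Theorem 1 gives the upper bound. For the lower bound, pad the instances of Theorem 3 with trivial blocks. With $T=T^*(\kappa)$, that theorem forces
$$\theta^T\log\kappa\le(2T+4)\log(CmT)+\log C_0.$$
Taking logarithms and using the upper bound on $T$ gives $T\log(1/\theta)\ge(1-o(1))\log\log\kappa$. ∎

### 3.4 Strongly convex objective functions

**Corollary 2.** *Fix an instance satisfying Assumption 1 in which $f$ is $\mu$-strongly convex, and allow projections onto intersections of $\mathcal X_i$ with balls. Expected error $O(\epsilon)$ is attainable with $\tilde O(1/\epsilon)$ computation rounds and $O((\log\log(1/\epsilon))^2)$ communication rounds. Here constants depend on the instance.*

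*Proof.* We have $\operatorname{err}(x)\ge L(x,\lambda^*)-f^*\ge\frac\mu2\|x-x^*\|^2$. Given $\operatorname{err}(x)\le\Omega$, intersect each $\mathcal X_i$ with the ball of radius $\sqrt{2\Omega/\mu}$ around $x_i$. The saddle point is retained, and $H$ becomes $O(\sqrt\Omega)$.

Apply Theorem 2 with $s=\Theta(1/\epsilon)$, $\beta=\epsilon^2$, and $T=O(\log\log s)$ chosen so that $s^{\theta^T}\le e$. The error falls to $\sqrt{\Omega\epsilon}$. After $O(\log\log(1/\epsilon))$ repetitions it is at most $2\epsilon$. Failures add $o(\epsilon)$ in expectation. ∎

## 4 Conclusions

For a fixed number $m$ of coupling constraints, sample-optimal stochastic multi-block optimization takes $(1+o(1))\log\log(1/\epsilon)/\log(1+4/m)$ communication rounds. These are complexity results. The method uses a server and geometric calculations much heavier than an ADMM update, and it has not been tested numerically. When $m$ is comparable to $1/\epsilon$, the dimension-free bounds of [1, 2] remain preferable.

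## 5 Supplement

We use two classical facts.

- **John's theorem** [19]. Every convex body $Q\subset\mathbb R^m$ satisfies $o+B\mathbb B\subseteq Q\subseteq o+mB\mathbb B$ for some point $o$ and invertible matrix $B$.
- **Grünbaum's inequality for log-concave densities** [20]. Every closed halfspace containing the mean of a log-concave density has probability at least $1/e$.

### 5.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $\psi=\phi-f$, $G_s=G(w_s;\xi_s)$, and $\Psi(g)=\min_{\mathcal X}\{\psi+\langle g,\cdot\rangle\}$. For $g=\bar G_{s-1}$ the minimizer is $w_s$. Strong convexity of $\psi$ then gives $\Psi(g+g')\ge\Psi(g)+\langle g',w_s\rangle-\|g'\|^2/(2\nu)$. Hence
$$\Psi(\bar G_s)\ge\tfrac{s-1}{s+1}\Psi(\bar G_{s-1})+\tfrac2{s+1}\big[\psi(w_s)+\langle G_s,w_s\rangle\big]-\tfrac{2\|G_s-\bar G_{s-1}\|^2}{\nu(s+1)^2}.$$
Multiply by $s(s+1)/2$ and sum. With $e=\frac2{\nu K(K+1)}\sum_s\|G_s-\bar G_{s-1}\|^2$, this gives
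$$\sum_s\alpha_s[\psi(w_s)+\langle G_s,w_s\rangle]-e\le\Psi(\bar G_K)\le\psi(u)+\sum_s\alpha_s\langle G_s,u\rangle-\tfrac\nu2\|u-w_{K+1}\|^2.$$
Now use $f(w_s)-f(u)\le\langle G_s-\Delta_s,w_s-u\rangle$ and Jensen's inequality. The bound on $\mathbb Ee$ follows from $\mathbb E\|G_s-\bar G_{s-1}\|^2\le4D^2$. ∎

*Proof of Lemma 2.* Run Algorithm 2 on block $i$ with $y=x_i^0$, $\nu=\delta/(6R^2)$ and $K=\lceil576D^2R^2/\delta^2\rceil$. By Lemma 1, its expected suboptimality in the problem defining $q_i(\lambda)$ is at most $\delta/6$. By Markov's inequality, one of $O(\log(1/\beta))$ independent runs is $\delta/3$-optimal with probability at least $1-\beta/2$.

Estimate $f_i$ at each output by the median of $O(\log(1/\beta))$ calls of DIFF with $K$ samples. By Chebyshev's and Hoeffding's inequalities, all estimates are within $\delta/3$ with probability at least $1-\beta/2$. Add $\delta/3$ to each estimate to form its tag, and return the plane that is lowest at $\lambda$. ∎

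### 5.2 Analysis of ZOOM and Proof of Theorem 2

Call the state *$\Omega$-localized* if all probes so far have succeeded and:

- (a) $P\subseteq\Lambda\mathbb B$ is a convex body containing $c$ and $\lambda^*$;
- (b) $q\ge f^*-\Omega$ on $Q=\frac12(P+c)$;
- (c) $U<f^*$ on $\Lambda\mathbb B\setminus P$.

The initial state is $H$-localized, because $q$ is $\|A\|R$-Lipschitz.

**Lemma 3.** *Let $0<\Omega'\le\Omega$, $0<\beta\le1/2$, and*
$$S=(mN)^{Cm}(\Omega/\Omega')^{m/2}\log^3\frac{\Omega}{\beta\Omega'}.$$
*ZOOM uploads at most $S$ planes per node and uses at most $S(1+D^2R^2/\Omega'^2)$ computation rounds. All its probes succeed with probability at least $1-\beta$. In that event, an $\Omega$-localized state becomes $\Omega'$-localized, and the recovered point has error at most $\Omega'$.*

*Proof.* **Step 1: cost.** Let $h=\sqrt{\varrho\sigma}$. The balls of radius $h/2$ centered on $\mathcal N$ have disjoint interiors and lie in a spherical shell of width $h$. Comparing volumes gives $|\mathcal N|\le2(m+1)(1+4\varrho/h)^m$. Since $(\varrho/h)^2=120mN\Omega/\Omega'$ and $\eta\Omega=\Omega'/(480mN)$, Lemma 2 gives the cost bounds. A union bound gives the probability. From now on, assume that all probes succeed.

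**Step 2: a convex body for each node.** Let $e_i(v)=(a_i^0-q_i)(o+Bv)/\Omega$. This function is convex and nonnegative, and $e_i(0)\le\eta$.

For $\|v\|\le1$, the numbers $2q_i(o)-q_i(o+Bv)-q_i(o-Bv)$ are nonnegative. By (b), their sum over $i$ is at most $2\Omega$. Thus $e_i(v)+e_i(-v)\le2+2\eta\le3$. Define
$$\mathcal K=\{(v,\tau)\in Z:e_i(v)\le\tau\},\qquad\mathcal K'=\{(v,\tau)\in Z:\tilde a(v)\le\tau\text{ for all planes }a\text{ of node }i\}.$$
Then $\omega_0+\mathbb B\subseteq\mathcal K\subseteq\mathcal K'\subseteq Z$, and $Z$ has diameter $\varrho$.

**Step 3: for every $z\in\mathcal N$,**
$$\operatorname{dist}(z,\mathcal K)\le\operatorname{dist}(z,\mathcal K')+2\eta\varrho. \tag{4}$$
Each cut confines $Y$ to one side of a hyperplane through its centroid. By Grünbaum's inequality and the choice of $k$, the final $Y$ has smaller volume than $\eta\mathbb B$.

Let $\omega'$ be the point of $\mathcal K'$ nearest to $z$. By the volume bound, some point of $(1-\eta)\omega'+\eta\mathcal K\subseteq\mathcal K'$ was removed. Only a ball cut can remove it. The centroid $\omega=(v,\tau)$ at that cut therefore satisfies
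$$\|z-\omega\|\le\operatorname{dist}(z,\mathcal K')+\eta\varrho,\qquad e_i(v)\le\tilde a(v)+\eta\le\tau+\eta.$$
By convexity, $e_i((1-\eta)v)\le(1-\eta)\tau+2\eta$. So $(1-\eta)\omega+\eta\omega_0\in\mathcal K$, which proves (4).

**Step 4: $\mathcal K'\subseteq\mathcal K+\sigma\mathbb B$.** Write a point of $\mathcal K'\setminus\mathcal K$ as $\omega=\bar\omega+du$, where $\bar\omega$ is its projection onto $\mathcal K$, $d>0$ and $\|u\|=1$. The ray from $\bar\omega$ along $u$ meets the sphere at $\bar\omega+tu$, with $t-d\ge\varrho$. Choose $z=\bar\omega+tu+w\in\mathcal N$ with $\|w\|\le h$. Then
$$\operatorname{dist}(z,\mathcal K)\ge t+\langle u,w\rangle,\qquad\operatorname{dist}(z,\mathcal K')\le\|(t-d)u+w\|\le t-d+\langle u,w\rangle+\frac{h^2}{2\varrho}.$$
By (4), $d\le2\eta\varrho+h^2/(2\varrho)=\sigma$. Since $\omega_0+\mathbb B\subseteq\mathcal K$, it follows that
$$(1-\sigma)\mathcal K'+\sigma\omega_0\subseteq\mathcal K. \tag{5}$$

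**Step 5: summing over nodes.** Take $\lambda=o+Bv\in P$ with $U(\lambda)\ge f^*-\Omega$. Since $P=2Q-c$ and $c\in Q$, we have $\|v\|\le3m$.

The affine function $\sum_ia_i^0$ is at most $f^*+\Omega$ at $o$, and at least $f^*-\Omega$ on $o+B\mathbb B$. Its slope in $v$ is therefore at most $2\Omega$, and its value at $\lambda$ is at most $f^*+(6m+1)\Omega$.

Consequently, the nonnegative numbers $\tau_i=(a_i^0-U_i)(\lambda)/\Omega$ sum to at most $6m+2\le8m$. So $(v,\tau_i)$ lies in the set $\mathcal K'$ of node $i$. By (5), $e_i((1-\sigma)v)\le(1-\sigma)\tau_i+4\sigma$, that is,
$$q_i((1-\sigma)\lambda+\sigma o)\ge(1-\sigma)U_i(\lambda)+\sigma a_i^0(o)-4\sigma\Omega.$$
Sum over $i$ and use $(4N+1)\sigma\Omega\le\frac5{12}\Omega'$:
$$q((1-\sigma)\lambda+\sigma o)-f^*\ge(1-\sigma)(U(\lambda)-f^*)-\tfrac5{12}\Omega'. \tag{6}$$

**Step 6: the new state.** We have $U(\hat\lambda)\ge U(\lambda^*)\ge f^*$. Apply (6) at $\hat\lambda$, using $q\le f^*$ and $\sigma\le1/24$. This gives $U(\hat\lambda)\le f^*+\Omega'/2$. Together with (c) and (2), it proves the error bound.

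The threshold defining $P'$ lies in $[f^*-\Omega'/2,f^*]$ and is strictly below $\max_PU$. Hence $P'$ is a convex body containing $\lambda^*$, and (c) persists. Concavity gives $U(c')\ge U(\hat\lambda)-3\sigma\Omega$, so $c'\in P'$.

Finally, for $\lambda\in P'$ we can write $\frac12(\lambda+c')=(1-\sigma)\lambda'+\sigma o$, with $\lambda'\in[\lambda,\hat\lambda]\subseteq P'$. Then (6) at $\lambda'$ gives (b) at level $\Omega'$. ∎

*Proof of Theorem 2.* We have $(\Omega_{j-1}/\Omega_j)^{m/2}=s^{\theta^j}$ and $1+D^2R^2/\Omega_j^2\le2s^{1-\theta^j}$. Apply Lemma 3 to each of the $T$ calls. ∎

### 5.3 Analysis of POLISH

Define $\operatorname{gap}(x,\lambda)=\max_PL(x,\cdot)-q(\lambda)$. In a localized state, $\max_PL(x,\cdot)\ge f^*\ge q(\lambda)$.

**Lemma 4.** *Suppose the state is $\Omega$-localized and $\gamma\le2\Omega$. Let $\Theta=(\operatorname{gap}(\bar x,\bar\lambda)-\gamma)_+$. Then*
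$$\operatorname{gap}(x^+,\lambda^+)\le\tfrac{29}{32}\gamma+(1+\sigma)(\Theta+\mathcal E),$$
*where $\mathcal E\ge0$ has expectation at most $960\,\epsilon\sqrt{\epsilon/\gamma}$ given the past.*

*Proof.* Write $\bar q=q(\bar\lambda)$, $v_t=L(x_t,z_t)$, $V=\frac1M\sum_t\max\{v_t,\bar q\}$, and $\delta=D^2/(\nu K)$.

**Step 1: the test.** Fix $t$ and define
$$\Phi_t(\lambda)=\min_{u\in\mathcal X}\{L(u,\lambda)+\tfrac\nu2\|u-y_{t-1}\|^2\},\quad a=\tfrac\nu4\|x_t-y_{t-1}\|^2,\quad a'=\tfrac\nu4\|x_t'-y_{t-1}\|^2.$$
Let $v'=L(x_t',\bar\lambda)\ge\bar q$. By Lemma 1, the nonnegative errors $e=v_t+2a-\Phi_t(z_t)$ and $e'=v'+2a'-\Phi_t(\bar\lambda)$ each have mean at most $8\delta$.

Let $\varepsilon$ be the error of DIFF, and put $e''=2\varepsilon^2/(\nu\|x_t-x_t'\|^2)$, with $0/0=0$. Then $\mathbb Ee''\le2\delta$ and
$$|\varepsilon|\le\tfrac\nu8\|x_t-x_t'\|^2+e''\le a+a'+e''.$$
If the test selects $z_t$, then $v_t+2a\ge v'-e''$. Otherwise $v'+2a'\ge v_t-e''$. In both cases,
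$$\max\{v_t,\bar q\}\le\Phi_t(\lambda_t)+e+e'+e''. \tag{7}$$

**Step 2: dual progress.** Lemma 1 for the fresh run gives, for all $u\in\mathcal X$,
$$\Phi_t(\lambda_t)\le L(u,\lambda_t)+\tfrac\nu2\big(\|u-y_{t-1}\|^2-\|u-y_t\|^2\big)+\sum_s\alpha_s\langle\Delta_{t,s},u-w_{t,s}\rangle+\tilde e_t,$$
with $\mathbb E\tilde e_t\le8\delta$. Uniformly in $u$, the average over $t$ of the inner-product sums is at most
$$\Xi=R\Big\|\tfrac1M\sum_{t,s}\alpha_s\Delta_{t,s}\Big\|+\Big|\tfrac1M\sum_{t,s}\alpha_s\langle\Delta_{t,s},y_0-w_{t,s}\rangle\Big|.$$
These samples are drawn after $\lambda_t$ is selected, so both sums are martingales. Since $\sum_s\alpha_s^2\le2/K$, we get $\mathbb E\Xi^2\le8D^2R^2/(MK)$. Moreover, $\Xi\le\frac{\nu R^2}{2M}+\frac{M\Xi^2}{2\nu R^2}$, and the last term has mean at most $4\delta$.

Average over $t$, take $u$ to minimize $L(\cdot,\lambda^+)$, and use (7). Since $\nu R^2/M=\gamma/32$,
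$$V\le q(\lambda^+)+\gamma/32+\mathcal E,\qquad\mathcal E\ge0,\qquad\mathbb E\mathcal E\le30\delta\le960\,\epsilon\sqrt{\epsilon/\gamma}. \tag{8}$$

**Step 3: the soft cuts.** Let $\ell=\frac1M\sum_t\ell_t$. We have $\ell_t\ge1$ on a halfspace containing $z_t$. By Grünbaum's inequality, step $t$ multiplies the unnormalized mass by at most $1-e^{-1}(1-e^{-1})\le e^{-1/4}$. Thus
$$\int_Pe^{-M\ell}\le e^{-M/4}\operatorname{vol}P.$$
For $\lambda\in P$, the set $(1-\sigma)\lambda+\sigma Q\subseteq P$ has volume $(\sigma/2)^m\operatorname{vol}P$. Since $\ell$ is convex and nonnegative, some $\lambda'\in Q$ satisfies
$$\ell(\lambda)+\sigma\ell(\lambda')\ge\ell((1-\sigma)\lambda+\sigma\lambda')\ge\tfrac14-\tfrac mM\log\tfrac2\sigma\ge\tfrac15.$$
Now $\gamma\ell_t(\lambda')=(\gamma+v_t-L(x_t,\lambda'))_+$, and (b) gives $L(x_t,\lambda')\ge\bar q-\Omega$. Using (8) and $q(\lambda^+)-\bar q\le f^*-\bar q\le\gamma+\Theta$, we obtain
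$$\gamma\ell(\lambda')\le\gamma+\Omega+V-\bar q\le6\Omega+\Theta+\mathcal E.$$
Since $\gamma/5-6\sigma\Omega=\gamma/8$, it follows that
$$\gamma\min_P\ell\ge\gamma/8-\sigma(\Theta+\mathcal E). \tag{9}$$

**Step 4: the new gap.** By the minimax theorem, the weights $\pi$ satisfy
$$\tfrac1M\textstyle\sum_t\pi_t\langle r_t,\lambda-z_t\rangle\le W\gamma-\gamma\min_P\ell\qquad\text{for all }\lambda\in P.$$
Since $0\le\pi_t\le1$, we also have $\frac1M\sum_t\pi_t(v_t-\bar q)\le V-\bar q$. By convexity, for all $\lambda\in P$,
$$L(x^+,\lambda)-\bar q\le V-\bar q+W\gamma-\gamma\min_P\ell+(1-W)(\gamma+\Theta).$$
Substituting (8) and (9) proves the lemma. ∎

### 5.4 Proof of Theorem 1

**Number of zooms.** The second entry in (3) is the maximum at most $2m$ times, because every $g_j$ is positive. At any other step, since $\theta\ge1/5$,
$$\sqrt{g_j}\le\sqrt{\theta g_{j-1}}+\tfrac{1-\theta}{4\sqrt\theta}\sqrt{g_\star}\le\sqrt{\theta g_{j-1}}+0.9(1-\sqrt\theta)\sqrt{g_\star}.$$
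So $\sqrt{g_j}-0.9\sqrt{g_\star}$ contracts by the factor $\sqrt\theta$. For $g_\star\ge100$, this quantity exceeds $1$ while the loop continues. Therefore
$$J\le\frac{\log g_0}{\log(1/\theta)}+2m+1,\qquad0<g_J\le\min\{g_0,g_\star\}.$$

**Cost of the zooms.** Write $g=g_{j-1}>g_\star$ and $d=g-g_j$. For large $C_\star$,
$$1\le d\le\min\Big\{(1-\theta)\big(g-\tfrac12\sqrt{g_\star g}\big),\ \tfrac{g_0}{2m}\Big\},$$
and the quantity $S$ of Lemma 3 satisfies
$$S_j\le(mN)^{Cm}(3g)^3e^{md/2}\le g^{-2}\exp\big(\tfrac14\sqrt{g_\star g}+\tfrac{md}2\big).$$
The second upper bound on $d$ gives $S_j\le g^{-2}\sqrt\kappa$. The first, together with $(m/2+2)(1-\theta)=2$, gives $S_j(\epsilon/\Omega_j)^2\le g^{-2}$. Since $\sum_jg_{j-1}^{-2}=O(1)$, the zooms upload $O(\sqrt\kappa)$ planes per node and take $O(\sqrt\kappa+D^2R^2/\epsilon^2)$ computation rounds.

**Remaining costs.** There are $O(1+g_J)$ calls of POLISH, each with $M=O(m(1+g_J))$ communication rounds and $O(M)$ uploaded vectors per node. A call takes
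$$4MK\le4M+4(D^2R^2/\epsilon^2)\sqrt{\epsilon/\gamma}$$
computation rounds. Steps 4 and 5 add two communication rounds and $O(J+1)$ uploaded vectors. Both $\sum_\gamma\sqrt{\epsilon/\gamma}$ and $\sum_j\sqrt{\epsilon/\Omega_j}$ are $O(1)$, so all the stated cost bounds follow. They hold even when probes fail.

**Error when all probes succeed.** Step 3 starts with gap at most $2\Omega_J$, so initially $\Theta=0$. The values of $\sigma$ across the calls sum to at most $\frac1{40}\cdot\frac{32}3$, so $\prod(1+\sigma)\le2$. Iterating Lemma 4 bounds the final gap by $\epsilon+2\sum\mathcal E$, whose expectation is $O(\epsilon)$.

Let $\varepsilon=\hat f-f(\bar x)$, so $\mathbb E|\varepsilon|\le\epsilon$. The model in Step 4 is below $f^*$ on $\Lambda\mathbb B\setminus P$ by (c). On $P$ it is at most $f^*+\operatorname{gap}(\bar x,\bar\lambda)+|\varepsilon|$. By (2), $x^{[J+1]}$ has conditional expected error $O(\epsilon)$.

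**Final selection.** Put $\varepsilon_j=\hat f_j-f(x^{[j]})$ and $\Sigma=\sum_j\varepsilon_j^2/(4\Omega_j)$. Then $|\varepsilon_j|\le\Omega_j+\Sigma$, and $\mathbb E\Sigma\le\frac\epsilon4\sum_j\sqrt{\epsilon/\Omega_j}=O(\epsilon)$. The selection rule gives
$$\operatorname{err}(\text{output})\le\min_j\{\operatorname{err}(x^{[j]})+2\Omega_j\}+2\Sigma.$$
If no probe fails, bound the minimum using $j=J+1$. Otherwise, suppose the first failure occurs in zoom $j$. This has probability at most $(\epsilon/\Omega_{j-1})^2$, and candidate $j-1$ then bounds the minimum by $3\Omega_{j-1}$. These events contribute at most $\sum_j3\epsilon^2/\Omega_{j-1}=O(\epsilon)$. ∎

### 5.5 Proof of Theorem 3

The optimal multiplier will have $T+1$ digits, held alternately by the two nodes. Each digit after the first is hidden at a location determined by the previous ones.

**Step 1: scales and digits.** Put $n'=272Tn$ and $B_0=8m(2T+1)$. Define
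$$k_l=\big\lceil(n')^{\theta^{l-1}/(m+4)}\big\rceil\ \ (1\le l\le T),\qquad k_{T+1}=2,\qquad\rho_0=1,\qquad\rho_l=\frac{\rho_{l-1}}{B_0k_l}.$$
Since $\sum_{j=1}^l\theta^{j-1}/(m+4)=(1-\theta^l)/4$, we have
$$n'\rho_l^4\le(n')^{\theta^l}\le k_l^m\ \ (1\le l\le T),\qquad\rho_{T+1}\ge(2B_0)^{-T-1}(n')^{-(1-\theta^T)/4}. \tag{10}$$

For $1\le l\le T+1$, draw independent digits $\zeta_l$ uniformly from $8\rho_l\{0,\dots,k_l-1\}^m$. Then $\|\zeta_l\|\le\rho_{l-1}/(2T+1)$. Set
$$c_l=\sum_{j=1}^l\zeta_j,\qquad\lambda^*=c_{T+1},\qquad\vartheta_l=-\frac{(2T-2l+1)\zeta_{l+1}}{\rho_l}\quad(0\le l\le T).$$
It follows that $c_l\in\Gamma_l:=8\rho_l\mathbb Z^m\cap\mathbb B$, that $\|\lambda^*-c_l\|\le\rho_l$, and that $\|\vartheta_l\|\le1$.

**Step 2: the instance.** There are components $l=0,\dots,T+1$. Node 1 owns the even ones and node 2 the odd ones. A node's set is the product of its components' sets, and its objective is the sum of their costs.

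For $l\le T$, the variables of component $l$ are $(p,y,u_l,\tau)$, where $p$ is a probability vector on $\Gamma_l$ and $y\in\mathbb B$. With $\bar a=\sum_ap_aa$, they satisfy
$$u_l=2\bar a+\rho_ly,\qquad\tfrac12\sum_ap_a\|a\|^2+\tfrac12\|\bar a+\rho_ly\|^2\le\tau\le3.$$
This set is compact, convex and independent of the digits. The cost is $\tau+\chi_l$, where
$$\chi_l=2\rho_l^2\big(\|y-\vartheta_l\|-4(1-p_{c_l})\big)_+.$$
The function $\chi_l$ is convex, and it vanishes when $p_{c_l}\le1/2$. Component $T+1$ has the variable $u_{T+1}\in\mathbb B$ and cost $\frac12\|u_{T+1}\|^2$. The $m$ coupling constraints are $-\sum_lu_l=0$.

The oracle returns a subgradient, choosing $0$ for $\chi_l$ wherever $\chi_l=0$. In each component $l\le T$, it adds independent standard Gaussian noise to the coordinates of $y$, and to the coordinate $p_a$ with $p_a>1/2$ if there is one.

We may take $D_i=9\sqrt{m(T+2)}$, $R_i=8\sqrt{T+2}$ and $\Lambda=2$. Since $\|A\|=\sqrt{T+2}$, we have $H\le2DR=O(\sqrt m\,T)$.

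**Step 3: the saddle point.** Fix $l\le T$ and drop this index. At the smallest feasible $\tau$, the component contributes to $L(\cdot,\lambda^*)$ the amount
$$\tfrac12\sum_ap_a\|a-\lambda^*\|^2+\tfrac12\|\bar a+\rho y-\lambda^*\|^2+\chi-\|\lambda^*\|^2.$$
Compare with the point $p_c=1$, $y=\vartheta$, and write $d_a=\|a-c\|$. Since $\|c-\lambda^*\|\le\rho$, the first three terms increase by at least
$$\sum_ap_a(\tfrac12d_a^2-\rho d_a),\qquad-2\rho\Big(\sum_ap_ad_a+\rho\|y-\vartheta\|\Big),\qquad2\rho^2\|y-\vartheta\|-8\rho^2\sum_{a\ne c}p_a,$$
respectively. These add up to $\frac12\sum_{a\ne c}p_a(d_a-8\rho)(d_a+2\rho)$, which is nonnegative because $d_a\ge8\rho$ for $a\ne c$.

So $L(\cdot,\lambda^*)$ has a minimizer with $u_l=2c_l+\rho_l\vartheta_l$ for $l\le T$ and $u_{T+1}=\lambda^*$. By the definition of $\vartheta_l$, these vectors sum to zero. Hence Assumption 1 holds, and
$$\operatorname{err}(x)\ge L(x,\lambda^*)-f^*\ge\tfrac12\|u_{T+1}-\lambda^*\|^2. \tag{11}$$

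**Step 4: a delayed experiment.** Phase $t\le T$ consists of the oracle calls made after round $t-1$ and before round $t$. Phase $T+1$ follows the last round. In the *delayed experiment*, we run the same protocol but omit the subgradient of $\chi_l$ during phases $1,\dots,l$.

Fix $1\le l\le T+1$. Through phase $l$, the owner of component $l$ sees at most both nodes' answers from phases before $l$, and its own answers from phase $l$. In the delayed experiment, these involve only $\chi_0,\dots,\chi_{l-2}$, because $\chi_{l-1}$ belongs to the other node. Its view and the digits $\zeta_1,\dots,\zeta_{l-1}$ are therefore jointly independent of $\zeta_l$. This has two consequences in the delayed experiment.

- For $1\le l\le T$, the expected number of calls in phases $1,\dots,l$ with $p_{c_l}>1/2$ is at most $nk_l^{-m}$. Indeed, each call has at most one such coordinate $p_a>1/2$ in this component.
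- The output satisfies $\|u_{T+1}-\lambda^*\|\ge4\rho_{T+1}$ with probability at least $1/2$. Indeed, at least two values of $\lambda^*$ remain equally likely, and they are $8\rho_{T+1}$-separated.

**Step 5: comparing the experiments.** The true and delayed oracles differ only at the calls counted in the first item. At such a call, the mean in component $l$ shifts within the noisy coordinates, by a vector of squared norm at most $68\rho_l^4$.

Consider the joint laws of the digits, the protocol's randomness and the transcript. The chain rule for relative entropy and (10) give
$$\mathrm{KL}(\text{delayed}\,\|\,\text{true})\le\sum_{l=1}^T34\rho_l^4\,nk_l^{-m}\le\frac{34Tn}{n'}=\frac18.$$
By Pinsker's inequality, the total variation distance is at most $1/4$. In the true experiment, therefore, $\|u_{T+1}-\lambda^*\|\ge4\rho_{T+1}$ with probability at least $1/4$. By (11) and (10),
$$\mathbb E\operatorname{err}\ge2\rho_{T+1}^2\ge(CmT)^{-2T-4}\,H\,n^{-(1-\theta^T)/2}.$$
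This expectation averages over the digits, so the bound holds for some fixed choice of them. ∎
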